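# Bayesian Optimization via Consensus at the Pooled-Data Rate: Optimal Regret from Sharing Designs Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laboratories that run expensive experiments on similar processes would like to learn from one another without disclosing results. In the consensus framework of Yue et al. (2023), each of $K$ clients proposes a design and then runs a weighted average of the proposals. The existing regret guarantee requires identical objectives, assumes that the proposals approach each other, and does not improve with $K$. We show that, without the second assumption, clients can repeat one suboptimal experiment forever. We then keep the consensus step and change the local utility. After a common pilot design, each client maximizes expected improvement for its own surrogate plus a shared random linear tilt. For heterogeneous objectives with nondegenerate maxima, we bound every client's regret under any adaptively chosen doubly stochastic matrices. Under full averaging, clients with a common maximizer each incur regret $O(v\sqrt{T/K})$ with high probability, where $T$ is a large horizon and $v$ is the noise level. This rate has no logarithmic factor, and no algorithm can improve it, even by pooling all data.

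## 1 Introduction

Tuning a sensor, a material or a manufacturing process requires costly, noisy experiments. Bayesian optimization (BO) reduces this cost by fitting a Gaussian process (GP) surrogate and choosing each design to maximize a utility, such as expected improvement (EI). Several clients with similar problems may hope to reduce it further while keeping their responses private.

Yue et al. (2023) proposed that clients share only their utility maximizers and average them with a doubly stochastic *consensus matrix*. For EI with a squared exponential kernel in dimension $D$, their Theorem 1 states the regret rate $O(\sqrt{T(\log T)^{D+4}})$. It assumes identical objectives and a stopping rule. It also assumes that the clients' proposals, and the posterior standard deviations before and after averaging, differ by $O((\log t)^{-1/2-\epsilon})$ in round $t$. The sum of these differences enters the bound and has order $T/(\log T)^{1/2+\epsilon}$, so the displayed inequality is only slightly sublinear. The authors leave open both heterogeneous clients and conditions under which collaboration outperforms working alone.

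We address both problems through one question: **Can averaging designs be as effective as pooling data?**

There are three obstacles. A client does not run the design it proposed, so averaging can cancel its exploration. Each client's designs depend on everyone's noise, so the local errors are dependent. Finally, different optima pull a client away from the region it needs to learn. Our contributions are as follows.

- **Regret without trajectory assumptions.** We bound each client's regret for every sequence of consensus matrices, with no homogeneity, closeness or stopping assumption (Theorem 1). The conditions concern only the objectives and hold almost surely under the GP prior (Corollary 1).
- **The optimal gain from collaboration.** Full averaging gives regret $O(v\sqrt{T/K})$. This matches a lower bound for pooled data, whereas an isolated client can be forced to incur $\Omega(v\sqrt T)$ (Theorem 2). Only the maximizers need to agree; the objectives may otherwise differ.
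- **The cost of heterogeneity.** Different maximizers add one explicit term. For linearly or slowly decaying consensus weights, its order is unavoidable for every utility (Theorem 2).

Section 2 explains why the original rule must be changed, and Section 3 reviews earlier work. Section 4 gives the method and its guarantees, and Section 5 concludes. All proofs are in the appendices.

## 2 Motivation

Suppose two laboratories tune the flow rate of the same sensor. Because of early noise, one believes that faster is better and the other believes the opposite. They propose the two extremes and run the midpoint. Repeating the midpoint reveals nothing about the slope, so neither changes its mind. Write $\bar W$ for the matrix with all entries equal to $1/K$.

**Proposition 1 (Deadlock).** *Let two clients share a continuous objective on $[0,1]$. Let them use consensus matrix $\bar W$, a squared exponential kernel with unit length scale, and ordinary EI with any incumbents. For every noise level $v>0$, there is a two-point initial design such that, with positive probability, both clients run $1/2$ in every round. Their regret is then linear unless $1/2$ is optimal.*

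Thus the closeness assumption of Yue et al. cannot simply be deleted. The example also suggests a repair.

*Hypothesis: exploration survives averaging when all clients are pushed in the same random direction.*

## 3 Related Work

For a single client with a squared exponential prior, Srinivas et al. (2010) obtained regret $\sqrt T$ times a dimension-dependent power of $\log T$. In one dimension, Scarlett (2018) proved an upper bound $O(\sqrt{T\log T})$ and a lower bound $\Omega(\sqrt T)$. In any dimension, Iwazaki (2025) obtained $O(\sqrt T\log T)$ with high probability, using nondegeneracy of the maximum as we do. Zheng (2026) obtained $O(\sqrt T\log\log T)$ in expectation. For ordinary EI with a posterior-mean incumbent, Wang et al. (2025) proved $\tilde O(T^{3/4})$.

Collaborative guarantees fall mainly into two groups. (i) **No proven speedup:** Dai et al. (2020), Chen et al. (2025) and Wei et al. (2026) obtain sublinear regret with heterogeneous partners. (ii) **Shared responses:** Pavlovic et al. (2024) obtain average regret $\tilde O(\sqrt{T\gamma_{KT}/K})$, where $\gamma$ is the maximum information gain. Their clients have one objective, use shared randomness and transmit response statistics. For consensus itself, Al Kontar (2024) lists the theory as open, and Rane et al. (2026) report degradation under heterogeneity. Distributed zeroth-order methods also average iterates, but optimize one aggregate objective (e.g., Akhavan et al., 2021, under strong convexity).

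To our knowledge, ours is the first speedup proved for consensus BO. Its rate is smaller than all of the above, even if the single-client methods are run centrally on all $KT$ observations. The comparison concerns high-probability regret at a nondegenerate maximum; we make no claim about expected regret or degenerate objectives.

Several ingredients are borrowed. Dispersion of order $t^{-1/4}$ is familiar from dynamic pricing (den Boer and Zwart, 2014; Keskin and Zeevi, 2014), and linear perturbations from Kalai and Vempala (2005). Zhang et al. (2013) analyze averages of local optimizers for independent samples. The maximum-variance pilot follows Vakili et al. (2021), and rescaled EI with a posterior-mean incumbent follows Wang and de Freitas (2014). Our statistical lower bound adapts the testing arguments of Shamir (2013) and Scarlett (2018).

## 4 The Tilted Consensus Framework

### 4.1 Setting and Notation

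There are $K\ge2$ clients and $T$ rounds. Client $k$ has an objective $f_k$ on $\mathcal X=[0,1]^D$, with maximizer $x_k^*$ and gap $\Delta_k(x)=f_k(x_k^*)-f_k(x)$. In round $t$ it proposes $x_{k,t}\in\mathcal X$ and runs

$$z_{k,t}=\sum_{j=1}^K w^{(t)}_{kj}x_{j,t},\tag{1}$$

where $W^{(t)}$ is nonnegative and doubly stochastic. It observes $f_k(z_{k,t})+\varepsilon_{k,t}$, with independent $\mathcal N(0,v^2)$ noise and $v>0$. Its regret is $R_{k,T}=\sum_{t=1}^T\Delta_k(z_{k,t})$.

Each client uses a zero-mean GP with kernel $\mathcal K(x,x')=\exp(-\|x-x'\|^2/2\ell^2)$ and noise variance $v^2$. Its posterior mean and standard deviation, computed from its own data before round $t$, are $\mu_{k,t}$ and $\sigma_{k,t}$.

### 4.2 Consensus with a Common Tilt

The method has a tilt level $q>0$, a margin $\kappa\ge0$ and a scale $\omega\in(0,1]$. Put

$$\beta=(\log T)^{D+2},\qquad N=\lceil K^3\beta^{14}\rceil,\qquad h_t=(qv^2/t)^{1/4}.$$

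Given a tilt $\xi_t\in\mathbb R^D$, define the tilted mean $m_{k,t}(x)=\mu_{k,t}(x)+\xi_t^\top x$ and the incumbent $y^+_{k,t}=\max_{\mathcal X}m_{k,t}-\kappa$. The utility is

$$\mathrm{EI}_{k,t}(x)=\mathbb E_Z\big(m_{k,t}(x)+\omega\sigma_{k,t}(x)Z-y^+_{k,t}\big)^+,\qquad Z\sim\mathcal N(0,1).\tag{2}$$

**Algorithm 1.** In each round $t=1,\dots,T$:

1. **Matrix:** choose $W^{(t)}$, possibly using the entire past.
2. **Optimization:** if $t\le N$, each client proposes a maximizer of $\sigma_{k,t}$. Otherwise, draw one $\xi_t$ uniformly from the ball of radius $h_t$, and let each client propose a maximizer of (2). Ties are broken by a common measurable rule.
3. **Consensus and experiment:** each client runs (1) and updates its surrogate.

The tilt needs only a shared random seed. Each proposal is a function of that seed and the client's own dataset, and (1) is the only communication. When $\kappa>0$, EI is nearly greedy after the pilot, and the tilt does the exploring. When $\kappa=0$ and $\omega=1$, (2) is ordinary EI for the tilted surrogate with a posterior-mean incumbent.

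### 4.3 Measuring the Consensus Matrix

Two quantities describe the matrices. The first is any deterministic $\rho\in[0,1]$ such that

$$\tfrac12\sum_j\big|w^{(t)}_{kj}-K^{-1}\big|\le\rho\qquad\text{for all }k\text{ and }t>N.\tag{3}$$

Full averaging has $\rho=0$. The value $\rho=1$ is always valid. It covers both schedules of Yue et al., provided that their leader is selected before the tilt is drawn. If a symmetric network matrix has absolute spectral gap $\gamma$, applying it $\lceil3\gamma^{-1}\log K\rceil$ times per round gives $\rho\le K^{-5/2}$.

The second is the regret that consensus would cause if every client proposed its true maximizer:

$$d_t=\max_k\Delta_k\Big(\sum_jw^{(t)}_{kj}x_j^*\Big).$$

It is zero when the maximizers agree. The algorithm does not use it.

### 4.4 Theoretical Analysis

Appendix A states two assumptions on the objectives. Assumption 1 says that each maximum is unique and nondegenerate, with a constant $M$; boundary maxima are allowed. Assumption 2 is a smoothness condition. For large $T$, it holds for every function in the reproducing kernel Hilbert space $\mathcal H$ of $\mathcal K$ and for almost every GP sample path.

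**Theorem 1 (Heterogeneous Clients, Arbitrary Consensus).** *There are $C,c_0>0$ depending only on $(D,M)$, and $T_0$ depending only on $(D,M,\ell,v,\kappa)$, with the following property. Let $T\ge T_0$, let Assumptions 1–2 hold, and let $K^{-1}+\rho\log K\le q\le\beta$. Suppose that either*

*(i) $\kappa>0$; or*

*(ii) $\kappa=0$, $\omega\le c_0\sqrt q$, and $x_1^*=\dots=x_K^*$.*

*Then, for every $\delta\in(0,1)$, with probability at least $1-\delta-1/T$, Algorithm 1 satisfies*

$$\max_kR_{k,T}\le C\Bigg[v\sqrt{qT}\,\log^2\frac e\delta+\Big(T\sum_{t>N}d_t^2\Big)^{1/2}+K^4\beta^{17}\Bigg].\tag{4}$$

The bound includes the cost of the pilot. Case (i) needs no knowledge of $M$. Case (ii) includes unscaled EI once $q\ge c_0^{-2}$.

**Corollary 1 (GP Objectives).** *Let all clients share $f\sim\mathcal{GP}(0,\mathcal K)$. Take $\kappa>0$ and $q=K^{-1}+\rho\log K$. For each $\delta\in(0,1)$ there is $C_\delta=C(\delta,D,\ell)$ such that, for all large $T$ and all $K\le T^{1/10}$, with probability at least $1-\delta$,*

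$$\max_kR_{k,T}\le C_\delta\,v\sqrt{T\,(K^{-1}+\rho\log K)}.$$

*If instead $K$ is fixed and each $f_k$ has law $\mathcal{GP}(0,\mathcal K)$, with arbitrary dependence, then (4) holds for large $T$ with probability at least $1-\delta$ and $C=C(\delta,K,D,\ell)$.*

Homogeneous clients therefore attain $O(v\sqrt{T\log K})$ under any consensus sequence, and $O(v\sqrt{T/K})$ when $\rho\log K\le1/K$. The speedup also tolerates some disagreement. Interior maximizers within distance $\Omega$ of each other give $d_t\le C\Omega^2$, so the rate is unchanged when $\Omega^2\le v/\sqrt{KT}$.

For unrelated objectives, put $\alpha_t=\max_k(1-w^{(t)}_{kk})$. Then $d_t\le C\alpha_t$, and $d_t\le C\alpha_t^2$ if the maximizers are interior. For fixed $K$, every client thus has regret $O(\sqrt T)$ when $\alpha_t=t^{-a}$ with $a>1/2$, or with $a>1/4$ in the interior case.

**Theorem 2 (Lower Bounds).** *In both parts, the objectives have unit norm in $\mathcal H$ and satisfy Assumption 1. The constants, including $M$, depend only on $(D,\ell)$.*

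*(a) Let $K\ge1$ and $KT\ge16\ell^4v^2$. For every algorithm, even one that pools all observations, there is a common objective for which $\max_kR_{k,T}\ge cv\sqrt{T/K}$ with probability at least $1/4$.*

*(b) Let $K=2$, $D=1$ and $W^{(t)}=(1-\alpha_t)I+\alpha_t\bar W$ with $\alpha_t\in[0,1]$. There are objectives with $d_t\asymp\alpha_t$ for which every choice of proposals gives $\max_kR_{k,T}\ge c\sum_td_t$.*

Part (a) shows that full averaging is optimal in $T$, $K$ and $v$. With $K=1$, it shows that the gain over isolation is of order $\sqrt K$. Part (b) matches the middle term of (4) for $\alpha_t=t^{-a}$ with $a<1/2$. It also matches it for the linear schedule $\alpha_t=1-t/T$, under which heterogeneous clients can have linear regret whatever utility they use.

**Proof Sketch.** After the pilot, each proposal nearly maximizes a locally concave tilted mean.

- As a function of the tilt, each such maximizer has a positive semidefinite Jacobian, which is definite in the unconstrained directions. Averaging preserves this positivity, so consensus cannot cancel the exploration. This bounds the sum of squared regrets and settles the case of large heterogeneity.
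- Otherwise, each client's GP gradient error is close to a least-squares slope in at most $D+1$ parameters. When $\rho$ is small, the clients have nearly equal design matrices. The average error is then a martingale term with variance reduced by $K$, plus a controlled remainder.

Our confidence widths involve the logarithm of the regret divided by $v\sqrt{qT}$, instead of $\log T$. Solving the resulting inequality gives (4). ∎

## 5 Discussion and Conclusion

With a common tilt, averaging designs attains the pooled-data rate, and heterogeneity enters only through the displacement of the maximizers. The result is asymptotic. The pilot length is chosen for the proof and is too large to use literally, and we report no experiments.

Open directions include (i) the sharp dependence on intermediate values of $\rho$, and the factor $\log K$; (ii) the choice $\kappa=0$ with distinct maximizers; and (iii) degenerate maxima, rougher kernels, client-specific hyperparameters and expected regret.

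# Appendix

## A Technical Results

Let $\|\cdot\|_{C^n}$ be the largest operator norm on $\mathcal X$ of a derivative of order at most $n$. Coordinate $i$ is *free* for client $k$ if $0<(x_k^*)_i<1$, and *active* otherwise. Let $P_k$ and $P_k^\perp$ project onto the free and active coordinates, and put $Q_k(u)=\|P_ku\|^2+\|P_k^\perp u\|$. Fix $M\ge2$.

**Assumption 1 (Nondegenerate Maximum).** For each $k$, $\|f_k\|_{C^3}\le M$, the free coordinates of $x_k^*$ lie in $[1/M,1-1/M]$, and $\Delta_k(x)\ge Q_k(x-x_k^*)/M$ on $\mathcal X$.

**Assumption 2 (Smoothness).** For each $k$ there is $\tilde f_k\in\mathcal H$ with $\|\tilde f_k\|_{\mathcal H}^2\le(\log T)^{D+1}$ and $\|f_k-\tilde f_k\|_{C^2}\le1/T$.

In Appendices A and B, the constants $C,c>0$ depend only on $(D,M)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and may also depend on $(\ell,v,\kappa)$. We take $T_0$ large without further mention.

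The first $3N$ rounds cost at most $CN$. We may therefore assume $T\ge3N$, which gives $K\le T$. Put

$$\eta_0=K^{-1}\beta^{-4},\qquad \eta=2\sqrt\beta\,\eta_0,\qquad \lambda_t=th_t^2=v\sqrt{qt},\qquad \mathcal B=\Big(T\sum_{t>N}d_t^2\Big)^{1/2}.$$

For $N<t\le T$ we have $v^2/\lambda_t=h_t^2/q$, $\lambda_t^{-2}\le K/(v^2t)$ and $\sqrt{v/T}\le h_t=o(1)$.

Assumption 1 and Taylor's theorem give

$$c\|x-x_k^*\|^2\le\Delta_k(x)\le CQ_k(x-x_k^*).$$

They also show that $H_k=-P_k\nabla^2f_k(x_k^*)P_k$ has eigenvalues in $[2/M,M]$ on the range of $P_k$. Its inverse is taken on that range.

Define

$$\|\psi\|_{k,t}^2=\|\psi\|_{\mathcal H}^2+v^{-2}\sum_{s<t}\psi(z_{k,s})^2,$$

and let $\mathcal E_{k,t}$ be the unit ball of this norm. The feature-space formula for the posterior variance reads $\sigma_{k,t}(x)=\max_{\psi\in\mathcal E_{k,t}}\psi(x)$. Put

$$S_{k,t}=\max_{\psi\in\mathcal E_{k,t}}\|P_k\nabla\psi(x_k^*)\|,\quad e_{k,t}=\mu_{k,t}-f_k,\quad g_{k,t}=P_k\nabla e_{k,t}(x_k^*),\quad p_{k,t}=x_{k,t}-x_k^*.$$

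The slope uncertainty $S_{k,t}$ is nonincreasing in $t$. Call round $t>N$ *good* if $d_t\le1/(4M^2K)$, and *bad* otherwise. Let $\mathbb E_t$ condition on everything preceding the draw of $\xi_t$, including $W^{(t)}$. The supporting lemmas are in Appendix B.

**Proof of Theorem 1.** Let $\theta\in(0,1]$ be a small constant depending on $(D,M)$, and consider the condition

$$m_{k,t}(x_{k,t})\ge\max_{\mathcal X} m_{k,t}-\theta^2h_t^2\qquad(t>N).\tag{5}$$

We analyze a guarded run, in which any proposal violating (5) is replaced by a maximizer of $m_{k,t}$. Step 5 shows that no replacement occurs on the events used below, so the guarded and actual runs coincide there. We work on the events of Lemmas 1 and 4.

**Step 1: Bounding the squared regret.** Let $S_t=\max_kS_{k,t}$ and $b_t=d_t+h_t^2+\beta S_t^2$. Let $\hat z_k(\xi)$ be the consensus of the exact tilted-mean maximizers, as in Lemma 3. Lemmas 1(b), 2 and 3(a) give, for all $\|\xi\|\le h_t$,

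$$\Delta_k(z_{k,t})\le Cb_t,\qquad\|\hat z_k(\xi)-x_k^*\|^2\le Cb_t.\tag{6}$$

We claim that

$$S_{k,t}^2\le CK\eta_0^2b_t+Ch_t^{-2}\,\mathbb E_t\sigma_{k,t}^2(z_{k,t}).\tag{7}$$

In a bad round, this follows from $S_{k,t}\le\eta_0$ and $1\le CKd_t$.

In a good round with $S=S_{k,t}>0$, choose $\psi\in\mathcal E_{k,t}$ such that $P_k\nabla\psi(x_k^*)=Sn$ for a unit vector $n$. By Lemma 1(a), $\nabla\psi(x)$ differs from $Sn+P_k^\perp\nabla\psi(x_k^*)$ by at most $\eta_0\|x-x_k^*\|$, and $\|\nabla\psi\|\le\eta_0$. Put $F(\xi)=\psi(\hat z_k(\xi))$. Lemma 3(b,c), (6) and $d_t\le C\sqrt{b_t}$ yield

$$\partial_nF\ge\frac S{4M}-C\eta_0\sqrt{b_t},\qquad|\psi(z_{k,t})-F(\xi_t)|\le C\big(\theta S+\eta_0\sqrt{b_t}\big)h_t.$$

If $S$ is at most a large constant times $\eta_0\sqrt{b_t}$, then (7) holds. Otherwise, for small $\theta$, Lemma 4(a) gives $|\psi(z_{k,t})|\ge cSh_t$ with conditional probability at least $1/2$. Since $\sigma_{k,t}\ge|\psi|$, (7) holds again.

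For $t\ge2N$, average (7) over the rounds $s\in(t/2,t]$. Monotonicity of $S_{k,s}$ and Lemma 1(c) give

$$S_t^2\le\frac{C\beta}{\lambda_t}+\frac{CK\eta_0^2}{t}\sum_{t/2<s\le t}b_s.$$

Square this, apply Jensen's inequality, and sum over $t$. For $t<2N$, use $S_t\le\eta_0$. We obtain

$$\sum_{t>N}b_t^2\le C\sum_{t>N}\big(d_t^2+h_t^4+\beta^4\lambda_t^{-2}\big)+C\beta^2N\eta_0^4+C\beta^2K^2\eta_0^4\sum_{t>N}b_t^2.$$

The last coefficient is $o(1)$. The terms involving neither $d_t$ nor $b_t$ total $O(K\beta^4\log T)=o(K\beta^5)$. Hence

$$\sum_{t>N}b_t^2\le C\sum_{t>N}d_t^2+K\beta^5.$$

If $\sum_{t>N}d_t^2>K\beta^5$, then (6) and Cauchy–Schwarz bound the regret after the pilot by $C\mathcal B$, which proves (4). From now on, assume $\sum_{t>N}d_t^2\le K\beta^5$. Then

$$\sum_{t>N}\Delta_k(z_{k,t})^2\le CK\beta^5.\tag{8}$$

At most $CK^3\beta^5\le N/4$ rounds are bad, so Lemma 4(b) applies.

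**Step 2: Reduction to least squares.** Fix $t\ge3N$. Let $a_k(x)=(1,P_k(x-x_k^*))$, listing only the free coordinates. Let $A_k$ have rows $a_k(z_{k,s})^\top$ for $N<s<t$, and let $G_k=A_k^\top A_k$. Let $\Pi$ delete the first coordinate $\vartheta_0$ of a vector $\vartheta$.

Lemma 4(b) and the triangle inequality give

$$\|\Pi\vartheta\|^2\le\frac C{\lambda_t}\vartheta^\top G_k\vartheta,\qquad\frac t2\vartheta_0^2\le2\vartheta^\top G_k\vartheta+2U\|\Pi\vartheta\|^2,\tag{9}$$

where $U=\max_k\sum_{N<s<t}\|\Pi a_k(z_{k,s})\|^2$. Since $U\le Dt$, it follows that $\|G_k^{-1}\|\le C/\lambda_t$.

Let $\boldsymbol\varepsilon_k$ be the noise vector in these rounds. Put $\hat\vartheta_k=G_k^{-1}A_k^\top\boldsymbol\varepsilon_k$ and $\hat g_k=\Pi\hat\vartheta_k$.

By Taylor's theorem, the vector $\mathbf e=(e_{k,t}(z_{k,s}))_{N<s<t}$ equals $A_k\vartheta+\mathbf r$, where $\Pi\vartheta=g_{k,t}$ and $|r_s|\le C\eta\Delta_k(z_{k,s})$. By (8),

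$$\|\mathbf r\|^2\le C\eta^2K\beta^5\le v^2/K.$$

Lemma 1(b) gives $\|\mathbf e\|^2=O(\beta)$. Hence (9) gives $\|g_{k,t}\|^2=O(\beta/\lambda_t)$, and so $\eta\|g_{k,t}\|\le h_t$.

The posterior mean is a kernel ridge estimator. Its normal equations say that, for every $\psi\in\mathcal H$,

$$\sum_{s<t}\psi(z_{k,s})\big(e_{k,t}(z_{k,s})-\varepsilon_{k,s}\big)=-v^2\langle\psi,\mu_{k,t}\rangle_{\mathcal H}.$$

Apply this to the components of $\mathcal K(\cdot,x_k^*)a_k(\cdot)$. They are a kernel section and multiples of its derivatives, with norms $1$ and $\ell$. The right side is therefore $O(\sqrt\beta)$. Put

$$\zeta_s=\big(\mathcal K(z_{k,s},x_k^*)-\mathbf 1\{s>N\}\big)a_k(z_{k,s}).$$

For $s>N$ we have $\|\zeta_s\|=O(\Delta_k(z_{k,s}))$, so $\sum_s\|\zeta_s\|^2=O(N)$ by (8). Cauchy–Schwarz gives $\|\sum_{s<t}\zeta_se_{k,t}(z_{k,s})\|^2=O(\beta N)$. Fact 2 with $\Lambda=I$ gives $\|\sum_{s<t}\zeta_s\varepsilon_{k,s}\|^2=O(N\log T)$ for all $k,t$, outside an event of probability $T^{-2}$. Consequently,

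$$\|A_k^\top(\mathbf e-\boldsymbol\varepsilon_k)\|^2=O(\beta N).$$

Now $\vartheta-\hat\vartheta_k=G_k^{-1}A_k^\top(\mathbf e-\boldsymbol\varepsilon_k)-G_k^{-1}A_k^\top\mathbf r$. By (9),

$$\|g_{k,t}-\hat g_k\|^2\le O(\beta N/\lambda_t^2)+C\|\mathbf r\|^2/\lambda_t.$$

Combining this with Lemma 2 and (5), we get

$$\|p_{k,t}-H_k^{-1}\hat g_k\|^2\le Ch_t^2+O(K\beta N/t).\tag{10}$$

**Step 3: Individual errors.** Define

$$R=\mathcal B+\sum_{t>N}\max_k\Delta_k(z_{k,t}),\qquad L=\log\frac e\delta+\log\Big(1+\frac R{\lambda_T}\Big),\qquad L_t=L\log\frac{eT}t,$$

$$X_t=\frac{\mathcal B}T+\frac{K\beta^2N}t,\qquad Y_t=\frac{h_t^2L_t\log K}q.$$

The condition on $q$ gives $\rho Y_t\le h_t^2L_t$. Since $L_s\le L_t\log(et/s)$ for $s\le t$, an integral comparison gives

$$\sum_{s\le t}h_s^2L_s^i\le C\lambda_tL_t^i\qquad(i=0,1,2).\tag{11}$$

Take the deterministic matrix $\Lambda=\operatorname{diag}(T,\lambda_T,\dots,\lambda_T)$. Since $U\le CR$, (9) implies

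$$\operatorname{tr}(\Lambda^{-1}G_k)+\operatorname{tr}(G_k^{-1}\Lambda)\le C(T/t)^{3/2}(1+R/\lambda_T).\tag{12}$$

Apply Lemma 5 to each client with failure probability $\delta/(2K)$. Together with (9), it gives, for all $k$ and $t\ge3N$,

$$\|A_k\hat\vartheta_k\|^2\le Cv^2L_t\log K,\qquad\|\hat g_k\|^2\le CY_t.\tag{13}$$

**Step 4: The effect of averaging.** We prove that, for all $k$ and $t\ge3N$,

$$\Big\|\sum_jw^{(t)}_{kj}p_{j,t}\Big\|^2\le C(h_t^2L_t^2+X_t).\tag{14}$$

If $\rho>1/4$, then $Y_t\le4h_t^2L_t$, and (14) follows from (10) and (13).

Suppose $\rho\le1/4$. By (3), any vectors $u_1,\dots,u_K$ satisfy

$$\Big\|\sum_jw^{(t)}_{kj}u_j-\frac1K\sum_ju_j\Big\|\le\rho\max_{j,l}\|u_j-u_l\|.\tag{15}$$

Hence $\Omega=\max_{j,l}\|x_j^*-x_l^*\|$ satisfies $\Omega\le C\sqrt{d_s}+2\rho\Omega$ for every $s>N$. It follows that $\Omega^2\le C\mathcal B/T=o(1)$. By Assumption 1, all clients then have the same free coordinates, which is a deterministic property of the objectives.

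Replace $x_j^*$ by $x_1^*$ in the definition of $a_j$. This change of origin leaves the slopes $\hat g_j$ and the fitted values $A_j\hat\vartheta_j$ unchanged, and $U\le CR$ still holds. Thus (9) and (12) hold for each $G_j$ and for $\bar G=K^{-1}\sum_jG_j$. In particular,

$$\|\Pi\bar G^{-1}u\|^2\le C\lambda_t^{-1}\|u\|_{\bar G^{-1}}^2\qquad\text{for every }u.$$

We bound $\bar g=K^{-1}\sum_jH_j^{-1}\hat g_j$ using the decomposition

$$\hat\vartheta_j=\bar G^{-1}A_j^\top\boldsymbol\varepsilon_j+\bar G^{-1}(\bar G-G_j)\hat\vartheta_j.\tag{16}$$

*First term of (16).* Fix two free coordinates $i,i'$. Order the observations by round and then by client. Apply Lemma 5 to the covariates $a_j(z_{j,s})/\sqrt K$ and the $Mv$-sub-Gaussian noises $(H_j^{-1})_{ii'}\varepsilon_{j,s}$. The Gram matrix is $\bar G$. With total failure probability $\delta/2$, the vectors

$$u_{ii'}=\frac1K\sum_j(H_j^{-1})_{ii'}A_j^\top\boldsymbol\varepsilon_j$$

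therefore satisfy $\|u_{ii'}\|^2_{\bar G^{-1}}\le Cv^2L_t/K$. The first term contributes $\sum_{i'}(\Pi\bar G^{-1}u_{ii'})_{i'}$ to coordinate $i$ of $\bar g$. The squared norm of its contribution is at most $Cv^2L_t/(K\lambda_t)\le Ch_t^2L_t$.

*Second term of (16).* Let $E=\max_{j,l}\|A_j-A_l\|_F$. By (15), followed by (10), (11) and (13),

$$E^2\le C\rho^2\sum_{N<s<t}\big(\Omega^2+\max_j\|p_{j,s}\|^2\big)\le C\rho^2t\,(X_t+h_t^2+Y_t).$$

Here the rounds before $3N$, and the sum of the last term of (10), are absorbed by $tX_t$. For any $\vartheta$,

$$\vartheta^\top(\bar G-G_j)\hat\vartheta_j=\frac1K\sum_l\Big[(A_l\vartheta)^\top(A_l-A_j)\hat\vartheta_j+\big((A_l-A_j)\vartheta\big)^\top A_j\hat\vartheta_j\Big].$$

The first column of $A_l-A_j$ is zero. When $\vartheta^\top\bar G\vartheta=1$, the right side is therefore at most

$$E\|\Pi\hat\vartheta_j\|+E\|\Pi\vartheta\|\,\|A_j\hat\vartheta_j\|\le CE\|A_j\hat\vartheta_j\|/\sqrt{\lambda_t}.$$

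This bounds $\|(\bar G-G_j)\hat\vartheta_j\|_{\bar G^{-1}}$. By (13) and $\rho Y_t\le h_t^2L_t$, the squared norm of the second contribution to $\bar g$ is at most

$$CE^2Y_t/\lambda_t\le C(\rho L_tX_t+h_t^2L_t^2).$$

*Combining the terms.* By (13), we also have $\|\bar g\|^2\le CY_t$. Moreover,

$$\min\{Y_t,\rho L_tX_t\}\le\sqrt{\rho Y_tL_tX_t}\le h_tL_t\sqrt{X_t}.$$

Thus $\|\bar g\|^2\le C(h_t^2L_t^2+X_t)$. By (15), the squared distance from $\sum_jw^{(t)}_{kj}H_j^{-1}\hat g_j$ to $\bar g$ is at most $C\rho^2Y_t\le Ch_t^2L_t$. With (10), this proves (14).

Insert (14) in Lemma 3(a) and sum over $t$. Using (11) and $\sum_{t>N}d_t\le\mathcal B$, we find

$$R\le C\big(\mathcal B+K^4\beta^{17}+\lambda_TL^2\big).$$

Since $\log^2(1+y)\le C\sqrt y$ for $y\ge0$, we have $\lambda_TL^2\le2\lambda_T\log^2(e/\delta)+C\sqrt{\lambda_TR}$. Absorbing the last term into the left side proves (4) for the guarded run. The total failure probability is at most $\delta+4T^{-2}\le\delta+1/T$.

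**Step 5: EI satisfies (5).** Fix $k$ and $t>N$, and drop these indices from $m$ and $\sigma$. Let $\hat x$ maximize $m$, and let $x$ maximize EI. Put

$$\Gamma=m(\hat x)-m(x),\qquad\varsigma=\omega\sigma(x),\qquad\hat\varsigma=\omega\sigma(\hat x).$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(u)=u\Phi(u)+\phi(u)$. Then $\mathrm{EI}(x)=\varsigma\tau((\kappa-\Gamma)/\varsigma)$.

*Case (i).* We have $\tau(u)\le u^++\phi(u)$ and $\varsigma\le\eta_0$. Therefore

$$\kappa\le\mathrm{EI}(\hat x)\le\mathrm{EI}(x)\le(\kappa-\Gamma)^++\eta_0\,\phi\big((\kappa-\Gamma)/\eta_0\big).$$

This first gives $\kappa-\Gamma\ge\kappa/2$. It then gives $\Gamma\le\eta_0\phi(\kappa/(2\eta_0))\le T^{-2}\le\theta^2h_t^2$.

*Case (ii).* Every $d_t$ is zero, so (8) and (9) hold. We first show that $S_{k,t}\le Ch_t/\sqrt q$.

For $t<3N$, this follows from $S_{k,t}\le\eta_0$ and $qt\eta_0^4=o(1)$. For $t\ge3N$, expand $\psi\in\mathcal E_{k,t}$ about $x_k^*$ as in Step 2. Its vector of sampled values has norm at most $v$, and the remainder has squared norm at most $C\eta_0^2K\beta^5\le v^2$. By (9), its slope is at most $Cv/\sqrt{\lambda_t}=Ch_t/\sqrt q$.

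Lemmas 1(b) and 2(b), together with $q\le\beta$, now give $\|\hat x-x_k^*\|\le C\sqrt\beta\,h_t/\sqrt q$. Hence $\|P_k\nabla\psi(\hat x)\|\le Ch_t/\sqrt q$ for every $\psi\in\mathcal E_{k,t}$. Put $\nu=\omega/\sqrt q\le c_0$. Taylor's theorem at $\hat x$ and Lemmas 1(a) and 2(a) yield

$$y:=\varsigma-\hat\varsigma\le C\nu h_t\sqrt\Gamma+C\eta_0\Gamma,\qquad\hat\varsigma\ge\nu h_t^2/\sqrt2.\tag{17}$$

The function $\tau$ is the integral of the log-concave function $\Phi$, so it is log-concave. Since $\tau'(0)/\tau(0)>1$, we have $\tau(-u)\le\tau(0)e^{-u}$ for $u\ge0$. The inequality $\mathrm{EI}(x)\ge\mathrm{EI}(\hat x)$ therefore implies $y\ge0$ and

$$\Gamma\le\varsigma\log(\varsigma/\hat\varsigma)\le y\big(1+\log(\varsigma/\hat\varsigma)\big).$$

The logarithm is at most $\log T$ by Lemma 1(a). So the term $C\eta_0\Gamma$ in (17) is at most $y/2$, and $y\le C\nu h_t\sqrt\Gamma$. The logarithm is also at most $y/\hat\varsigma$, so

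$$\Gamma\le y+y^2/\hat\varsigma\le C\nu h_t\sqrt\Gamma+C\nu\Gamma.$$

For small $c_0$, this gives $\Gamma\le C\nu^2h_t^2\le\theta^2h_t^2$. ∎

## B Supporting Lemmas

We use two published results.

**Fact 1** (Srinivas et al., 2010, Lemmas 5.3–5.4 and Theorem 5). For any sequence of at most $T$ designs $z_t\in\mathcal X$ with kernel matrix $\mathbf K$, both $\log\det(I+v^{-2}\mathbf K)$ and $\sum_t\sigma_t^2(z_t)$ are $O((\log T)^{D+1})$.

**Fact 2** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $a_i$ be predictable vectors and let $\varepsilon_i$ be adapted and conditionally $v$-sub-Gaussian. Put $G_n=\sum_{i\le n}a_ia_i^\top$ and $u_n=\sum_{i\le n}a_i\varepsilon_i$. For fixed $\Lambda\succ0$, with probability at least $1-\delta$, every $n$ satisfies

$$\|u_n\|^2_{(G_n+\Lambda)^{-1}}\le v^2\big[\log\det(I+\Lambda^{-1}G_n)+2\log(1/\delta)\big].$$

With $\Lambda=I$, this also holds in a separable Hilbert space (Whitehouse et al., 2023).

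**Lemma 1 (Surrogate Accuracy).** *Part (a) always holds. Parts (b) and (c) hold for all clients with probability at least $1-2T^{-2}$.*

*(a) For $t>N$, every $\psi\in\mathcal E_{k,t}$ has $\|\psi\|_{C^2}\le\eta_0$, and $v/\sqrt{2t}\le\sigma_{k,t}\le\eta_0$.*

*(b) For all $t>N$,*

$$\|e_{k,t}\|_{C^2}\le\eta,\quad\|g_{k,t}\|\le\sqrt\beta S_{k,t}+\frac1T,\quad\|\mu_{k,t}\|_{\mathcal H}\le2\sqrt\beta,\quad\sum_{s<t}e_{k,t}(z_{k,s})^2=O(\beta).$$

*(c) $\sum_{t>N}\mathbb E_t\sigma_{k,t}^2(z_{k,t})\le\beta$.*

*Proof.* (a) Posterior variances depend only on designs. By induction, all pilot proposals coincide, and (1) leaves them unchanged. Variances decrease in time, so Fact 1 gives $N\max_x\sigma_{k,N+1}^2(x)\le\beta$. Hence $\|\psi\|_{C^0}\le\sqrt{\beta/N}$.

The kernel is smooth and $\|\psi\|_{\mathcal H}\le1$, so $\|\psi\|_{C^6}=O(1)$. The interpolation inequality on a cube (Nirenberg, 1959) gives

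$$\|\psi\|_{C^2}\le C\|\psi\|_{C^0}^{2/3}\|\psi\|_{C^6}^{1/3}=O(K^{-1}\beta^{-13/3})\le\eta_0.$$

The lower bound on $\sigma_{k,t}$ follows from $\|\mathcal K(\cdot,x)\|_{k,t}^2\le1+t/v^2$.

(b) Put $\varphi_s=\mathcal K(\cdot,z_{k,s})$ and $V=I+v^{-2}\sum_{s<t}\varphi_s\otimes\varphi_s$. Then

$$V(\mu_{k,t}-\tilde f_k)=v^{-2}\sum_{s<t}\varphi_s\varepsilon_{k,s}+v^{-2}\sum_{s<t}\varphi_s\,(f_k-\tilde f_k)(z_{k,s})-\tilde f_k.$$

Take $V^{-1}$-norms. By Facts 1 and 2, the first term is $O((\log T)^{(D+1)/2})$ for all $t$, with failure probability $T^{-3}$. The other two are at most $v^{-1}T^{-1/2}$ and $\|\tilde f_k\|_{\mathcal H}$. Thus $\|\mu_{k,t}-\tilde f_k\|_{k,t}\le\sqrt\beta$. The four claims follow from this, part (a) and Assumption 2.

(c) If $Y\in[0,1]$, then $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. So, with $Y_s=\sigma_{k,s}^2(z_{k,s})$, the process $\exp\sum_s(\mathbb E_sY_s/2-Y_s)$ is a supermartingale. Markov's inequality gives $\sum_s\mathbb E_sY_s\le2\sum_sY_s+6\log T$, with failure probability $T^{-3}$. Apply Fact 1 and a union bound over the $K\le T$ clients. ∎

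**Lemma 2 (Tilted Maximizers).** *Let $t>N$, $\|e_{k,t}\|_{C^2}\le\eta$ and $\|\xi\|\le h_t$. Then $m(x)=\mu_{k,t}(x)+\xi^\top x$ has a unique maximizer $\hat x_k(\xi)$, and the following hold.*

*(a) $P_k^\perp(\hat x_k-x_k^*)=0$, and $m(\hat x_k)-m(x)\ge cQ_k(x-\hat x_k)$ on $\mathcal X$.*

*(b) $\|\hat x_k-x_k^*\|\le C(h_t+\|g_{k,t}\|)$ and $\|\hat x_k-x_k^*-H_k^{-1}g_{k,t}\|\le C(h_t+\eta\|g_{k,t}\|)$.*

*(c) The Jacobian of $\hat x_k(\xi)$ is symmetric and lies between $P_k/(2M)$ and $MP_k$.*

*Proof.* Drop the indices. By Assumption 1, the inward derivative of $f$ at $x^*$ in each active coordinate is at most $-1/M$. Also $\|m-f\|_{C^2}=o(1)$. Hence there is $r=r(D,M)<1/M$ such that, within distance $r$ of $x^*$, these inward derivatives of $m$ are at most $-1/(2M)$ and

$$P/M\preceq-P\nabla^2m\,P\preceq2MP.$$

At distance at least $r/2$, Assumption 1 gives $m(x^*)-m(x)\ge c$. Within distance $r$, the point $x'=x^*+P(x-x^*)$ satisfies $m(x')-m(x)\ge\|x-x'\|/(2M)$.

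Every maximizer therefore lies on the face of $x^*$, within distance $r/2$. Strong concavity on that face gives uniqueness and $m(\hat x)-m(x')\ge\|x'-\hat x\|^2/(2M)$. This proves (a).

The maximizer solves $P\nabla\mu(\hat x)=-P\xi$, and the implicit function theorem gives (c). With $u=\hat x-x^*$, strong concavity gives $\|u\|\le M\|g+P\xi\|$. Expanding the same equation about $x^*$ gives

$$\|Hu-g\|\le h_t+\eta\|u\|+M\|u\|^2.$$

Since $\|g\|\le\eta$, part (b) follows. ∎

**Lemma 3 (Consensus Preserves the Tilt).** *Let $t>N$. Suppose that (5) and $\|e_{j,t}\|_{C^2}\le\eta$ hold for all clients $j$. Put $\hat z_k(\xi)=\sum_jw^{(t)}_{kj}\hat x_j(\xi)$, and let $J_k(\xi)$ be its Jacobian.*

*(a) $\Delta_k(z_{k,t})\le C\big(d_t+h_t^2+\|\sum_jw^{(t)}_{kj}p_{j,t}\|^2\big)$.*

*(b) $\|z_{k,t}-\hat z_k(\xi_t)\|\le C\theta h_t$ and $\|P_k^\perp(z_{k,t}-\hat z_k(\xi_t))\|\le Ch_t(h_t+d_t)$, with $C$ independent of $\theta$.*

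*(c) $\|J_k\|\le M$ and $\|P_k^\perp J_k\|\le Cd_t$. In a good round, $J_k\succeq P_k/(4M)$.*

*Proof.* By (5) and Lemma 2(a),

$$\|x_{j,t}-\hat x_j(\xi_t)\|\le C\theta h_t,\qquad\|P_j^\perp(x_{j,t}-x_j^*)\|\le Ch_t^2.$$

Let coordinate $i$ be active for $k$. Each nonzero difference $(x_j^*-x_k^*)_i$ has size at least $1/M$, and all have the same sign. Their $w_{kj}$-weighted sum has size at most $Md_t$. Therefore

$$\sum_{j:\,(x_j^*)_i\ne(x_k^*)_i}w^{(t)}_{kj}\le M^2d_t.\tag{18}$$

Separating these clients from the others proves (b) and gives $\|P_k^\perp(z_{k,t}-x_k^*)\|\le C(d_t+h_t^2)$. We also have

$$\|z_{k,t}-x_k^*\|^2\le Cd_t+2\Big\|\sum_jw^{(t)}_{kj}p_{j,t}\Big\|^2.$$

Since $\Delta_k(x)\le CQ_k(x-x_k^*)$, part (a) follows. The first two claims in (c) follow from Lemma 2(c) and (18).

Now let $i$ be free for $k$, and let $\mathcal I=\{j:(x_j^*)_i=0\}$. By (18), the rows in $\mathcal I$ put total weight at most $KM^2d_t$ outside $\mathcal I$. By double stochasticity, the remaining rows put the same total weight on $\mathcal I$. The same argument applies to the boundary value $1$.

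In a good round, row $k$ thus puts weight at least $1/2$ on clients for which $i$ is free. Hence $J_k\succeq\sum_jw^{(t)}_{kj}P_j/(2M)\succeq P_k/(4M)$. ∎

**Lemma 4 (Spread of the Designs).**

*(a) Let $\xi$ be uniform on a ball of radius $h$. If $\partial_nF\ge S>0$ on the ball for a fixed unit vector $n$, then $\mathbb P(|F(\xi)|\ge cSh)\ge1/2$.*

*(b) With probability at least $1-T^{-2}$, the following implication holds in the guarded run. If the conclusions of Lemma 1(b) hold and at most $N/4$ rounds are bad, then for all $k$, $t\ge3N$, $a\in\mathbb R$ and $g$ in the range of $P_k$,*

$$\sum_{N<s<t}(a+g^\top z_{k,s})^2\ge c\lambda_t\|g\|^2.$$

*Proof.* (a) The set $\{|F|<cSh\}$ meets each line parallel to $n$ in length at most $2ch$. By Fubini's theorem, it occupies at most half of the ball when $c$ is small.

(b) By scaling, assume $\|g\|=1$. The claim is immediate if $|a|>2\sqrt D$, so fix $|a|\le2\sqrt D$.

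Call round $s>N$ *usable* if it is good and $\|e_{j,s}\|_{C^2}\le\eta$ for all $j$. This is determined before $\xi_s$ is drawn. In a usable round, for small $\theta$, part (a) and Lemma 3(b,c) give

$$|a+g^\top z_{k,s}|\ge c_1h_s$$

with conditional probability at least $1/2$, where $c_1=c_1(D,M)>0$.

By the Azuma–Hoeffding inequality, the number of these successes before $t$ is at least half the number of usable rounds, minus $t/10$, except with probability $e^{-t/50}$. Under the hypothesis, at least $t-N-1-N/4\ge t/2$ rounds are usable. There are then at least $3t/20$ successes.

Take a union bound over $k$, $t$ and a $T^{-1}$-net of pairs $(a,g)$. The failure probability is $O(T^{D+3}e^{-N/50})\le T^{-2}$. Rounding to the net changes $a+g^\top z$ by $O(1/T)=o(h_t)$, which proves the claim for every pair. ∎

The next lemma applies Fact 2 on a geometric grid, a standard device known as stitching (see Howard et al., 2021).

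**Lemma 5 (Least-Squares Deviation).** *In the setting of Fact 2, in dimension at most $D+1$, with probability at least $1-\delta$, every $n$ with $G_n\succ0$ satisfies*

$$\|u_n\|^2_{G_n^{-1}}\le Cv^2\log\frac{e+\operatorname{tr}(\Lambda^{-1}G_n)+\operatorname{tr}(G_n^{-1}\Lambda)}\delta.$$

*Proof.* For each $i\ge1$, apply Fact 2 with $2^{-i}\Lambda$ and failure probability $2^{-i}\delta$. Given $n$, choose the least $i\ge1$ with $2^i\ge\operatorname{tr}(G_n^{-1}\Lambda)$. Then $2^{-i}\Lambda\preceq G_n$, so $G_n^{-1}\preceq2(G_n+2^{-i}\Lambda)^{-1}$. The log-determinant is at most $(D+1)\log(1+2^i\operatorname{tr}(\Lambda^{-1}G_n))$, and $2^i\le2+2\operatorname{tr}(G_n^{-1}\Lambda)$. ∎

## C Proofs of the Remaining Results

**Proof of Corollary 1.** We show that a sample path almost surely satisfies Assumption 1 for some $M$, and Assumption 2 for all large $T$.

A continuous Gaussian process on $\mathcal X$ whose increments have positive variance has a unique maximizer almost surely (Kim and Pollard, 1990, Lemma 2.6).

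We also use two facts about a $C^2$ random field on a $d$-dimensional domain whose one-point densities are uniformly bounded (Azaïs and Wschebor, 2009, Propositions 6.5 and 6.11). If it takes values in $\mathbb R^d$, it almost surely has no degenerate zero. If it takes values in $\mathbb R^{d+1}$, it almost surely has no zero.

Here $\nabla f(x)\sim\mathcal N(0,\ell^{-2}I)$. On each face of the cube, apply the first fact to the tangential gradient. Apply the second to the tangential gradient together with one normal derivative. At the maximizer, the tangential Hessian is therefore negative definite, and every active inward derivative is strictly negative. Taylor's theorem gives the growth condition near the maximizer. Uniqueness and compactness extend it to $\mathcal X$, which proves Assumption 1.

Next, write $f=\sum_{\mathbf n}Z_{\mathbf n}\varphi_{\mathbf n}$, with independent standard normal $Z_{\mathbf n}$ and the orthonormal basis

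$$\varphi_{\mathbf n}(x)=e^{-\|x\|^2/2\ell^2}\frac{x^{\mathbf n}}{\ell^{|\mathbf n|}\sqrt{\mathbf n!}}$$

of $\mathcal H$. Let $\tilde f$ retain the terms with $|\mathbf n|\le\log T$. The strong law gives $\|\tilde f\|_{\mathcal H}^2\le2(1+\log T)^D$ eventually.

For some $A=A(D,\ell)$, we have $\|\varphi_{\mathbf n}\|_{C^2}\le A^{|\mathbf n|+1}/\sqrt{|\mathbf n|!}$. Almost surely, $|Z_{\mathbf n}|\le|\mathbf n|$ for all but finitely many $\mathbf n$. The $C^2$ norm of the tail thus decays faster than every power of $T$, which proves Assumption 2.

Choose deterministic $M$ and $T_1$ so that both assumptions hold for all $T\ge T_1$ with probability at least $1-\delta/3$. Condition on $f$ and apply Theorem 1 with $\delta/3$. If $K\le T^{1/10}$, then $K^4\beta^{17}\le v\sqrt{T/K}$ for large $T$. For distinct objectives, use a union bound over the $K$ clients when choosing $M$ and $T_1$. ∎

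**Proof of Theorem 2.** (a) Put $n=KT$ and $a^2=\ell^2v/(4\sqrt n)\le1/16$, with $a>0$. Let $x_0$ be the center of the cube and $e_1$ the first coordinate vector. The functions $f_\pm=\mathcal K(\cdot,x_0\pm ae_1)$ have unit norm and satisfy Assumption 1 with $M=M(D,\ell)$. With $u=(x-x_0)_1$, their gaps are at least $c(u\mp a)^2$, and

$$|f_+(x)-f_-(x)|\le2a|u|/\ell^2.$$

Order all $n$ experiments, and let $\mathcal A=\{\sum_i(u_i-a)^2<na^2\}$. On $\mathcal A$ we have $\sum_i(u_i+a)^2\ge na^2$. The total regret is therefore at least $cna^2$ on $\mathcal A^c$ under $f_+$, and on $\mathcal A$ under $f_-$.

Stop just before observing the first experiment that brings $\sum_i(u_i-a)^2$ to $na^2$ or more. The stopped transcript determines $\mathcal A$, and its observed designs satisfy $\sum_iu_i^2\le4na^2$. By the chain rule, the Kullback–Leibler divergence between its two laws is at most $8na^4/(\ell^4v^2)=1/2$.

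Pinsker's inequality gives $\mathbb P_+(\mathcal A^c)+\mathbb P_-(\mathcal A)\ge1/2$. For one of the two signs, the total regret is thus at least $c'v\sqrt{KT}$ with probability at least $1/4$. Divide by $K$.

(b) Take $f_1=\mathcal K(\cdot,-1)$ and $f_2=\mathcal K(\cdot,2)$. On $[0,1]$, we have $\Delta_1(x)\asymp x$ and $\Delta_2(x)\asymp1-x$, so $d_t\asymp\alpha_t$. For any proposals,

$$z_{2,t}-z_{1,t}=(1-\alpha_t)(x_{2,t}-x_{1,t})\le1-\alpha_t.$$

Hence $\Delta_1(z_{1,t})+\Delta_2(z_{2,t})\ge c\alpha_t$. Sum over $t$. ∎

**Proof of Proposition 1.** Use the coordinate $u=x-1/2$ and the initial designs $\pm a$, with responses $y_\pm$. Consider a client that has also run $n\ge0$ experiments at $0$, with mean response $\bar y_n$ (and $\bar y_0=0$). Put $\pi=n/(n+v^2)$.

Conditioning first on the midpoint observations gives mean $\pi\bar y_n\mathcal K(u,0)$ and covariance $\mathcal K(u,u')-\pi\mathcal K(u,0)\mathcal K(0,u')$. Now condition on $y_\pm$. The resulting variance is even in $u$ and jointly smooth in $(u,a,\pi)$, including at $\pi=1$.

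At $a=0$, the variance equals $1-\pi'e^{-u^2}$ for some $\pi'\ge2/(2+v^2)$. By compactness, we can fix a small $a>0$ such that, for every $n$, the variance increases on $[1/4,1/2]$ and is smaller on $[0,1/4]$ than at $1/2$. It is therefore maximal at $u=\pm1/2$.

By symmetry, the odd part of the posterior mean is

$$\frac{y_+-y_-}{1-e^{-2a^2}+v^2}\;e^{-(u^2+a^2)/2}\sinh(au),$$

which does not depend on $n$. The function $e^{-u^2/2}\sinh(au)$ has strictly positive derivative on $[-1/2,1/2]$. The even part of the mean has derivative bounded by $A(|y_++y_-|+|\bar y_n|)$, with $A$ independent of $n$.

Define $\bar y_n$ for every $n$ from $f(1/2)$ and the client's noise sequence. By the strong law, for some $B$ there is positive probability that both clients satisfy $|y_++y_-|+\sup_n|\bar y_n|\le B$. The two differences $y_+-y_-$ are independent Gaussian variables, independent of this event. So, with positive probability, they are also large enough and of opposite signs that the first client's mean increases and the second client's decreases for every $n$.

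For any incumbent, EI increases strictly in the mean and increases in the standard deviation. On this event, the clients therefore propose opposite endpoints. By induction, they run the midpoint in every round. ∎
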